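\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\UX}{\mathcal{U}_X}

\title{Functional Regularization for Representation Learning:\\ A Proof from One Comparison Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auxiliary task on unlabeled data can rule out many candidate representations, and so lower the number of labels needed for prediction. Garg and Liang quantified this effect in their theory of functional regularization. We derive their realizable, unrealizable and different-domain bounds from one inequality, which bounds the chance that a sample ranks two losses in the wrong order. The inequality follows in a few lines from convexity and Markov's inequality, and no concentration theorem is imported. One constant in the original statement needs care. At the printed covering radius $\epsilon/4L$ we prove the sample complexity claim, but show by example that the accompanying claim about empirical minimizers is false. We prove that claim at radius $\alpha\epsilon/4L$ for every fixed $\alpha<1$, which is the largest possible range.
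\end{abstract}

\section{Introduction}

Labels are often scarce while raw inputs are plentiful. Auto-encoders and masked self-supervision exploit this by asking a representation to perform well on a second task that needs no labels. Garg and Liang~\cite{GL} model such a task as a constraint on the representation, expressed through a function that is itself learned. Their main theorem says that, given enough unlabeled data, the number of labels depends only on the metric entropy of the predictors and of those representations that nearly satisfy the constraint.

Their proof first shows that many empirical losses are close to their expectations, and then combines these estimates. The learner, however, uses its data only to make comparisons: a regularization loss against a threshold, and one prediction loss against another. This suggests asking directly: \textit{``How likely is it that one of these comparisons comes out wrong?''}

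We answer this with one elementary lemma. Three substitutions into it show that the target is feasible, that incompatible representations are infeasible, and that inaccurate predictors lose to the target. Together these facts are the main theorem. The same lemma gives the realizable theorem with its exact constants, and the different-domain theorem needs no further argument.

Keeping track of constants also reveals that the radius printed in~\cite{GL} lies exactly at the point where the guarantee for empirical minimizers breaks down. We therefore separate the two assertions of that theorem and prove each up to its limit of validity. After reviewing earlier work and fixing notation, we state the lemma and the bounds in Section~\ref{sec:main} and the boundary example in Section~\ref{sec:example}. Appendix~\ref{app:bounds} contains the simplified proof in full, and Appendix~\ref{app:boundary} treats the boundary.

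\section{Related Work}

The closest work is~\cite{GL}, which extends the compatibility framework of Balcan and Blum~\cite{BB} to learnable regularizers. The plan of pruning with unlabeled data and then fitting within the pruned class comes from these papers, and we keep it. Mey and Loog~\cite{ML} survey the surrounding theory. Later analyses of pre-training~\cite{Ge,Deng} use Rademacher complexities under different assumptions. The simplest earlier argument we know for the theorem considered here is the one in~\cite{GL}.

Our tools are classical. The lemma uses Chernoff's exponential moment method~\cite{Ch}. Its square-root exponent goes back to Okamoto's binomial bounds~\cite{Ok}, and its special case for two multinomial counts is known; see, e.g.,~\cite[Proposition A.1]{RP}. Comparing each poor candidate directly with a good one is standard in sample average approximation~\cite{KSH} and in the study of fast rates~\cite{vE}. Sampled expectation constraints are analyzed in~\cite{WA}. Rounding a function downwards is one half of the bracketing method~\cite{VW}, and minimizing over a cover appears in~\cite{BI,BB}. Our contribution is to arrange these ideas so that one estimate handles both the constraint and the objective in all three settings, and to determine the admissible covering radii.

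\section{Problem Formulation}\label{sec:setup}

We use the model of~\cite{GL}. There are classes $\cH$ of representations, $\cF$ of predictors and $\cG$ of regularization functions. The prediction loss $\ell_c(f(h(x)),y)$ and the regularization loss $L_r(h,g;x)$ are measurable in the data and take values in $[0,1]$. The learner receives $m_l$ i.i.d.\ labeled points $S$ from $\cD$ and, independently, $m_u$ i.i.d.\ unlabeled points $U$ from $\UX$. The distribution $\UX$ may or may not be the marginal $\cD_X$. We write $L_c(f,h;\cD)$ and $L_r(h,g;\UX)$ for expected losses, and $L_c(f,h;S)$ and $L_r(h,g;U)$ for sample averages.

\begin{defn}
For $Q\in\{U,\UX\}$ put $L_r(h;Q)=\min_{g\in\cG}L_r(h,g;Q)$. The pruned class at level $t$ is $\cH(t)=\{h\in\cH: L_r(h;\UX)\le t\}$.
\end{defn}

For a threshold $\tau$, call $h$ \emph{feasible} if $L_r(h;U)\le\tau$. The learning problem is
\begin{equation}\label{eq:erm}
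\text{minimize } L_c(f,h;S)\quad\text{over } f\in\cF \text{ and feasible } h\in\cH .
\end{equation}

For infinite classes, hypotheses are indexed by parameters in normed spaces. As in~\cite[Appendix B.2]{GL}, at every data point each loss is $L$-Lipschitz in each of its two parameters separately. Let $K>0$ be any constant such that moving \emph{both} parameters by at most $t$ changes either loss by at most $Kt$. The choice $K=2L$ is always valid.

\begin{defn}
For a subset $\mathcal A$ of one of the three classes, $\cN_{\mathcal A}(\rho)$ is the least number of closed balls of radius $\rho$, centered in that class, that cover $\mathcal A$. Given levels $\epsilon_r,\epsilon_0$ and radii $\rho_0,\rho_1$, put
\[
N_0=\cN_{\cG}(\rho_0)\,\cN_{\cH}(\rho_0),\qquad
N_1=\cN_{\cF}(\rho_1)\,\cN_{\cH(\epsilon_r+2\epsilon_0)}(\rho_1).
\]
\end{defn}
Requiring the centers to lie in $\mathcal A$ can only increase these numbers, so our upper bounds also hold under that convention.

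\section{Functional Regularization: A Single Comparison}\label{sec:main}

\subsection{The Comparison Inequality}

Let $Z$ consist of $m$ independent draws from a distribution $P$. By a \emph{loss} we mean a measurable function $v$ with values in $[0,1]$. Write $v(P)$ for its mean and $v(Z)$ for its average over $Z$.

\begin{lem}\label{lem:cmp}
Let $u$ be a loss with $u(P)\le a$. Let $V$ be a family of losses, each uniformly within $\sigma$ of one of $N$ fixed losses, and suppose that $\gamma=\epsilon-2\sigma>0$. Then
\[
v(Z)>u(Z)\quad\text{for every } v\in V \text{ with } v(P)\ge a+\epsilon,
\]
outside an event of probability at most
\begin{equation}\label{eq:cmp}
N\exp\Big(-m\max\Big\{\big(\sqrt{a+\gamma}-\sqrt a\big)^2,\ \gamma^2/4\Big\}\Big).
\end{equation}
\end{lem}

Either side of the comparison may be constant, so a threshold is handled like any other competitor. The bound is always at most $Ne^{-m\gamma^2/4}$, and it is at most $Ne^{-m\gamma}$ when $a=0$. These are the unrealizable and realizable rates.

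\subsection{Sample Complexity Analysis}

Throughout, $\epsilon_0,\epsilon_1\in(0,1/2)$ and $\delta\in(0,1)$, and $(f^*,g^*,h^*)$ is a fixed triple in $\cF\times\cG\times\cH$.

\paragraph{Realizable, Finite Hypothesis Classes.}
The first result is Theorem~1 of~\cite{GL}, with the same constants.

\begin{thm}\label{thm:finite}
Assume $L_c(f^*,h^*;\cD)=L_r(h^*,g^*;\UX)=0$, and let
\[
m_u\ge\frac1{\epsilon_0}\ln\frac{2|\cG||\cH|}{\delta},\qquad
m_l\ge\frac1{\epsilon_1}\ln\frac{2|\cF||\cH(\epsilon_0)|}{\delta}.
\]
With probability at least $1-\delta$, there are pairs $(f,h)$ with $L_r(h;U)=L_c(f,h;S)=0$, and each of them satisfies $L_c(f,h;\cD)\le\epsilon_1$.
\end{thm}

\paragraph{Same or Different Domain, Unrealizable, Infinite Hypothesis Classes.}
Now assume only that
\begin{equation}\label{eq:target}
L^*:=L_c(f^*,h^*;\cD)\le\epsilon_c,\qquad L_r(h^*,g^*;\UX)\le\epsilon_r,
\end{equation}
and set $\tau=\epsilon_r+\epsilon_0$. The main theorem of~\cite{GL} (Theorem~2 there for $\UX=\cD_X$, and Theorem~3 otherwise) takes $\rho_i=\epsilon_i/4L$ and
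\begin{equation}\label{eq:GL}
m_u\ge\frac{C}{\epsilon_0^2}\ln\frac1\delta\,\ln N_0,\qquad
m_l\ge\frac{C}{\epsilon_1^2}\ln\frac1\delta\,\ln N_1
\end{equation}
for an absolute constant $C$. It makes two claims, each with probability at least $1-\delta$:
\begin{itemize}
\item[(I)] these samples suffice for learning to error $\epsilon_c+\epsilon_1$;
\item[(II)] the minimizers of~\eqref{eq:erm} have error at most $L^*+\epsilon_1$.
\end{itemize}
We prove the following.

\begin{thm}\label{thm:main}
Assume~\eqref{eq:target}. Fix $\alpha\in(0,1)$, take $\rho_i=\alpha\epsilon_i/2K$, and let
\begin{equation}\label{eq:ours}
m_u\ge\frac{4}{(1-\alpha)^2\epsilon_0^2}\ln\frac{3N_0}{\delta},\qquad
m_l\ge\frac{4}{(1-\alpha)^2\epsilon_1^2}\ln\frac{3N_1}{\delta}.
\end{equation}
With probability at least $1-\delta$, the representation $h^*$ is feasible and every minimizer $(f,h)$ of~\eqref{eq:erm} satisfies $L_c(f,h;\cD)\le L^*+\epsilon_1$.
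\end{thm}

The products in~\eqref{eq:GL} vanish when $N_i=1$ or $\delta\to1$, so we read them with the usual understanding that $N_i\ge2$ and $\delta\le1/2$. Our bounds~\eqref{eq:ours} need no such convention. In that range,
\[
\ln\frac{3N_i}{\delta}\le\Big(\frac2{\ln2}+\frac{\ln3}{\ln^22}\Big)\ln\frac1\delta\,\ln N_i\le 6\ln\frac1\delta\,\ln N_i,
\]
so~\eqref{eq:GL} with $C=24/(1-\alpha)^2$ implies~\eqref{eq:ours}.

If $L$ is understood as a Lipschitz constant for the pair of parameters, with the Euclidean combination of their norms, take $K=\sqrt2L$ and $\alpha=1/\sqrt2$. Then $\rho_i=\epsilon_i/4L$, and Theorem~\ref{thm:main} gives (I) and (II) as printed, with $C=280$. Under the weaker assumption of separate Lipschitz bounds, take $K=2L$. Then it gives both claims at radii $\alpha\epsilon_i/4L$ for every fixed $\alpha<1$.

Only the endpoint $\alpha=1$ under separate Lipschitz bounds remains. There (II) is false, as Section~\ref{sec:example} shows. Claim (I) still holds, with $C=96$, by the same three comparisons.

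\begin{prop}\label{prop:cover}
Assume~\eqref{eq:target} and take $\rho_i=\epsilon_i/4L$. If $m_u\ge16\epsilon_0^{-2}\ln(3N_0/\delta)$ and $m_l\ge16\epsilon_1^{-2}\ln(3N_1/\delta)$, then a learner that minimizes over covers returns, with probability at least $1-\delta$, a pair in $\cF\times\cH$ of error at most $L^*+\epsilon_1$.
\end{prop}

\subsection{Discussions}

\paragraph{What has become simpler?}
The argument in~\cite{GL} is already brief, partly because it calls on Hoeffding's inequality and standard covering arguments. It needs a uniform deviation bound on each sample, a further deviation bound for the target, and a chain of inequalities joining them. The realizable theorem has a separate calculation. We still sum over a cover, but all these steps are replaced by instances of Lemma~\ref{lem:cmp}, whose proof is complete in one paragraph. In particular, we never estimate the prediction loss of the output or of the target. The instances used for Theorem~\ref{thm:main} are as follows.

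\begin{center}
\begin{tabular}{clll}
\toprule
Sample & Benchmark $u$ & Competitors $V$ & Conclusion\\
\midrule
$U$ & loss of $(h^*,g^*)$ & the constant $\tau$ & $h^*$ is feasible\\
$U$ & the constant $\tau$ & $\cH\times\cG$ & feasible $h$ lie in $\cH(\tau+\epsilon_0)$\\
$S$ & loss of $(f^*,h^*)$ & $\cF\times\cH(\tau+\epsilon_0)$ & inaccurate pairs lose to $(f^*,h^*)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Does the simpler proof give more?}
Confidence and entropy enter~\eqref{eq:ours} as a sum, where~\eqref{eq:GL} has a product. Moreover,
\[
(\sqrt{a+\gamma}-\sqrt a)^2\ge\frac{\gamma^2}{4(a+\gamma)},
\]
and the third comparison has $a+\gamma\le\epsilon_c+\epsilon_1$. The requirement on $m_l$ in~\eqref{eq:ours} can therefore be multiplied by $\min\{1,\epsilon_c+\epsilon_1\}$. This is the familiar interpolation between the rates $1/\epsilon_1^2$ and $1/\epsilon_1$, obtained here with no additional argument.

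\section{A Concrete Example at the Boundary}\label{sec:example}

Rounding two parameters by $\epsilon/4L$ each can change a loss by $\epsilon/2$. A covering argument pays this price once on the sample and once on the distribution, which leaves nothing for sampling error. The next result shows that both prices can really be incurred.

\begin{prop}\label{prop:example}
Let $\epsilon_0=\epsilon_1=\delta=1/4$. For every odd $m$ there is an instance with $L=1$, $\UX=\cD_X$, and $N_0=N_1=2$ at the radii $\rho_i=\epsilon_i/4L$, having the following property. With $m_l=m$ and any $m_u$, with probability greater than $\delta$, problem~\eqref{eq:erm} has a unique minimizer and its error exceeds $L^*+\epsilon_1$.
\end{prop}

For these instances the right sides of~\eqref{eq:GL} do not depend on $m$. Hence no absolute constant $C$ makes (II) true at the printed radius under separate Lipschitz bounds, and no proof can remove the condition $\alpha<1$ from Theorem~\ref{thm:main}. The correction concerns a constant only and leaves the qualitative conclusions of~\cite{GL} intact.

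\section{Conclusion}

The three sample complexity theorems in the main text of~\cite{GL} follow from one bound on the probability of a wrong comparison. The proof is self-contained and reaches every radius $\alpha\epsilon/4L$ at which the guarantee for empirical minimizers holds in general. It relies on covers in the uniform norm. Whether the VC-dimension variant in the appendix of~\cite{GL} has an equally direct proof is a natural next question.

\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Sample Complexity Bounds}\label{app:bounds}

\subsection{The Comparison Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:cmp}]
Put $b=a+\gamma$. Round each of the $N$ fixed losses $c$ down to $w=\max\{c-\sigma,0\}$, and let $W$ consist of those $w$ with $w(P)\ge b$. A loss $v$ within $\sigma$ of $c$ satisfies $v-2\sigma\le w\le v$. So if the conclusion fails, some $w\in W$ has $w(Z)\le u(Z)$. For $s\ge1$, convexity of $t\mapsto s^{t}$ and $t\mapsto s^{-t}$ on $[0,1]$ gives, pointwise,
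\[
s^{u-w}\le\big(1+(s-1)u\big)\big(1-(1-\tfrac1s)w\big)\le1+(s-1)u-(1-\tfrac1s)w .
\]
By Markov's inequality, independence and $1+t\le e^t$,
\[
\Pr\big[\exists w\in W:\ w(Z)\le u(Z)\big]\le\sum_{w\in W}\big(\mathbb E_P\,s^{u-w}\big)^m
\le N\exp\Big(m\big[(s-1)a-(1-\tfrac1s)b\big]\Big).
\]
Take $s=\sqrt{b/a}$, or let $s\to\infty$ if $a=0$. The bracket becomes $-(\sqrt b-\sqrt a)^2$. Finally, $\sqrt b-\sqrt a\ge\gamma/2$ if $b\le1$, while $W$ is empty if $b>1$.
\end{proof}

\subsection{Realizable, Finite Hypothesis Classes}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Almost surely $(f^*,h^*)$ has both empirical losses zero. Apply Lemma~\ref{lem:cmp} with $u\equiv0$ and $a=\sigma=0$, first to the losses of $\cH\times\cG$ on $U$ with $\epsilon=\epsilon_0$, and then to those of $\cF\times\cH(\epsilon_0)$ on $S$ with $\epsilon=\epsilon_1$. Each application fails with probability at most $Ne^{-m\epsilon}\le\delta/2$. By the first, $L_r(h;U)=0$ forces $h\in\cH(\epsilon_0)$. By the second, $L_c(f,h;S)=0$ then forces $L_c(f,h;\cD)<\epsilon_1$.
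\end{proof}

\subsection{Same or Different Domain, Unrealizable, Infinite Hypothesis Classes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Products of covers approximate the losses of $\cH\times\cG$ by $N_0$ fixed losses, and those of $\cF\times\cH(\tau+\epsilon_0)$ by $N_1$ fixed losses, uniformly within $K\rho_i=\alpha\epsilon_i/2$ for $i=0,1$ respectively. Apply Lemma~\ref{lem:cmp} three times, with $\epsilon=\epsilon_0$ on $U$, $\epsilon=\epsilon_1$ on $S$, and $\sigma=\alpha\epsilon/2$.
\begin{enumerate}
\item On $U$, let $u$ be the loss of $(h^*,g^*)$, $a=\epsilon_r$, and $V=\{\tau\}$. Then $L_r(h^*,g^*;U)<\tau$, so $h^*$ is feasible.
\item On $U$, let $u\equiv a=\tau$, and let $V$ be the losses of $\cH\times\cG$. Then every $h\notin\cH(\tau+\epsilon_0)$ has $L_r(h,g;U)>\tau$ for all $g$, so it is infeasible.
\item On $S$, let $u$ be the loss of $(f^*,h^*)$, $a=L^*$, and $V$ the losses of $\cF\times\cH(\tau+\epsilon_0)$. Then every such pair with error at least $L^*+\epsilon_1$ has a larger empirical loss than $(f^*,h^*)$.
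\end{enumerate}
(If $\tau>1$, the first two conclusions are automatic.) Since $\gamma=(1-\alpha)\epsilon$, the bounds~\eqref{eq:cmp} and~\eqref{eq:ours} make each failure probability at most $\delta/3$. When none fails, every pair with error at least $L^*+\epsilon_1$ is either infeasible or beaten by the feasible pair $(f^*,h^*)$.
\end{proof}

\section{Proofs for the Boundary Radius}\label{app:boundary}

Nothing in Appendix~\ref{app:bounds} depends on this section.

\subsection{Learning over Covers}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Fix smallest $\rho_0$-covers of $\cH$ and $\cG$, and assign to each $h$ and $g$ centers $\bar h$ and $\bar g$ within distance $\rho_0$. Passing to these centers changes $L_r$ by at most $\epsilon_0/2$. The learner forms
\[
\widehat\cH=\{h\in\cH:\ L_r(\bar h,\bar g;U)\le\tau\text{ for some }g\in\cG\}.
\]
It then takes smallest $\rho_1$-covers of $\cF$ and $\widehat\cH$, chosen without looking at $S$, and returns a pair of centers minimizing $L_c(f,h;S)$. If $\widehat\cH$ is empty or has no finite cover, it returns an arbitrary pair.

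We apply Lemma~\ref{lem:cmp} three times with $\sigma=0$, taking $\epsilon=\epsilon_0/2$ on $U$ and $\epsilon=\epsilon_1/2$ on $S$.
\begin{enumerate}
\item Let $u$ be the rounded loss of $(h^*,g^*)$, $a=\epsilon_r+\epsilon_0/2$, and $V=\{\tau\}$. This gives $h^*\in\widehat\cH$.
\item Let $u\equiv a=\tau$, and let $V$ be the at most $N_0$ rounded regularization losses. Each $h\in\widehat\cH$ then has $L_r(\bar h,\bar g;\UX)<\tau+\epsilon_0/2$ for some $g$. Hence $\widehat\cH\subseteq\cH(\tau+\epsilon_0)$.
\item Condition on a sample $U$ for which these two conclusions hold; they are automatic if $\tau>1$. The learner searches at most $N_1$ pairs. Since $h^*\in\widehat\cH$, one of them has error at most $a=L^*+\epsilon_1/2$. Let $u$ be its loss and $V$ the losses of all the searched pairs. The returned pair then has error less than $L^*+\epsilon_1$.
\end{enumerate}
By~\eqref{eq:cmp} and the assumed sample sizes, each step fails with probability at most $\delta/3$.
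\end{proof}

\subsection{The Example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $n=2m^2$, let $x$ be uniform on $\cX=\{1,\dots,n\}$, and let $y=0$. Use $\ell_c(p,y)=\min\{|p-y|,1\}$. Let $\cG$ be a singleton, $L_r\equiv0$ and $\epsilon_r=0$, so every representation is feasible and none is pruned.

For each $A\subseteq\cX$ of size $m$, let $\theta^A\in\mathbb R^n$ equal $-1/16$ on $A$ and $1/16$ elsewhere. Let $\Theta$ consist of these vectors and $0$. Put $c=\frac58+\frac1{4m}$, and for $\theta,w\in\Theta$ define
\[
h_\theta(x)=(x,\ c+\theta_x),\qquad h^*(x)=(0,\ x\bmod2),\qquad f_w(j,t)=t+w_j,
\]
where $w_j=0$ for $j\notin\cX$. Take $\cH=\{h_\theta:\theta\in\Theta\}\cup\{h^*\}$, $\cF=\{f_w:w\in\Theta\}$ and $f^*=f_0$. Give $h^*$ the parameter $(2,\dots,2)$, and use the $\ell_\infty$ norm on parameters.

The loss of $(f_w,h_\theta)$ at $x$ is $c+\theta_x+w_x\in[0,1]$. The loss of $(f_w,h^*)$ is $x\bmod2$, so $L^*=1/2$. The parameter of $h^*$ is at distance more than $1$ from $\Theta$. Thus the losses are $1$-Lipschitz in each parameter separately. At radius $1/16$, the ball around $0$ covers $\Theta$, so $\cN_\cG=\cN_\cF=1$ and $\cN_\cH=2$. Hence $N_0=N_1=2$.

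Since $m$ is odd, a majority of the inputs in $S$ are odd with probability $1/2$. Two inputs coincide with probability at most $\binom m2/n<1/4$. So with probability greater than $1/4$, the inputs form a set $A$ of size $m$ with an odd majority. On this event, every pair using $h^*$ has empirical loss at least $\frac12+\frac1{2m}$. Among the other pairs the least empirical loss is $c-\frac18=\frac12+\frac1{4m}$, attained only at $w=\theta=\theta^A$. This pair is therefore the unique minimizer, and its error is
\[
c+\frac18\Big(1-\frac{2m}{n}\Big)=\frac34+\frac1{8m}>L^*+\epsilon_1.\qedhere
\]
\end{proof}

\end{document}
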